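# Sharp bounds and optimal networks for the biogas production in a two-stage anaerobic digestion model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much methane can be gained by replacing an optimally operated digester with a network of stirred tanks of the same total volume. We use the two-stage AM2 model with Monod- and Haldane-like kinetics, no mortality, a single influent, a common retention parameter and free flow rates. At steady state, a network of $N$ tanks produces at most $1/(1-(1-1/N)^N)$ times as much as the best single tank, whatever its recycles and bypasses. This constant is sharp for every $N$. Its limit $e/(e-1)\approx1.58$ also bounds the long-run gain from time-varying flows and volumes, when there is no biomass retention and the initial data satisfy the mass balances. When acidogenesis is the slower stage, step-feed cascades achieve the same supremum as arbitrary networks. Finally, whenever the washout of the acidogens is optimal in one tank, it is strictly beaten by a cascade in which they survive.

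**Keywords.** Anaerobic digestion, Interconnected bioreactors, Steady state analysis, Optimal design, Sharp bounds.

## 1 Introduction

In anaerobic digestion, acidogenic bacteria turn organic matter into volatile fatty acids, which methanogens then turn into methane. The AM2 model [2] keeps only these two stages, and its equilibria in one stirred tank are described in [3]. Since digesters are large and slow, a basic measure of performance is the methane flow rate per unit of volume, which we call the productivity.

For one tank, Bayen and Gajardo [1] maximized the steady state productivity with respect to the dilution rate (see also [12]). They proved that the optimum is sometimes a coexistence state and sometimes a state without acidogens. In their conclusion, they proposed to exploit both regimes in two interconnected tanks. This leads to the questions studied here: how much can be gained by interconnecting tanks, and how should they be connected?

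For one reaction, tanks in series are compared with a single tank in [4, 5], networks are optimized by conic programming in [13], and time-varying feeding of one tank is treated in [8]. If there is no mortality and the flow rate is free, nothing can be gained at steady state, because a single tank can already be held at the state of maximal reaction rate. This argument fails for two reactions. The equilibria of the AM2 model in two tanks in series are classified in [9, 10]. The first of these papers raises the optimal design of multi-step processes as a question, and the second leaves biogas productivity to future work. Digester structures have also been computed for particular kinetic data by the attainable region method [11]. We know of no earlier bound on the gain that is uniform over networks, kinetics and influents.

Let $J_N$ be the best steady state productivity of a network of at most $N$ tanks, so that $J_1$ is the value studied in [1]. Under the kinetic assumptions of [1], we prove that

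$$
J_N\le \Gamma_N J_1,\qquad \Gamma_N:=\frac{1}{1-(1-1/N)^N},
$$

and that no smaller constant is valid. Thus $\Gamma_2=4/3$, $\Gamma_3=27/19$, and $\Gamma_N$ increases to $e/(e-1)$. The examples showing sharpness are those in which the two regimes of [1] perform almost equally well, at very different dilution rates.

Taken alone, each stage has its own optimal dilution rate. We show that a single tank is optimal among all networks exactly when these two rates coincide. If the rate for acidogenesis is not larger than the rate for methanogenesis, the design problem reduces to step-feed cascades. This case includes every influent for which washout is optimal in [1].

Our approach uses the convexity of mixing, as does attainable region theory [6, 7], and expresses it through a storage function in the sense of Willems [14]. The main new step is a construction of this function that adds one linear piece for each tank. Either the construction succeeds and gives an upper bound, or it is blocked and produces a cascade.

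Section 2 introduces the network model, and Section 3 collects properties of its steady states. Section 4 treats the optimization problem; the main results are Theorems 4.1–4.4. Numerical examples and conclusions follow in Sections 5 and 6.

## 2 Two-stage anaerobic digestion model in a network

Consider $N$ tanks with volumes $V_j>0$, and put $V=\sum_jV_j$. The index $0$ denotes the exterior, and $Q_{ij}\ge0$ is the flow rate from $i$ to $j$. With the yield coefficients scaled to one as in [1], the biomass concentrations $x_k^j\geq0$ and substrate concentrations $s_k^j\geq0$ in tank $j$ satisfy

$$
\begin{cases}
V_j\dot x_k^j=V_j\mu_k(s_k^j)x_k^j+\alpha\sum_{i=0}^NQ_{ij}(x_k^i-x_k^j),\qquad k=1,2,\\[2pt]
V_j\dot s_1^j=-V_j\mu_1(s_1^j)x_1^j+\sum_{i=0}^NQ_{ij}(s_1^i-s_1^j),\\[2pt]
V_j\dot s_2^j=V_j\mu_1(s_1^j)x_1^j-V_j\mu_2(s_2^j)x_2^j+\sum_{i=0}^NQ_{ij}(s_2^i-s_2^j).
\end{cases}\tag{2.1}
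$$

The influent contains no biomass, and its substrate concentrations are $s_1^0=a>0$ and $s_2^0=b>0$. The retention parameter $\alpha\in(0,1]$ is the same in all tanks. The methane flow rate is proportional to $\sum_jV_j\mu_2(s_2^j)x_2^j$.

**Assumption 2.1.** The function $\mu_1$ is $C^1$, concave and strictly increasing on $[0,\infty)$, with $\mu_1(0)=0$.

**Assumption 2.2.** The function $\mu_2$ is $C^1$ on $[0,\infty)$ and positive on $(0,\infty)$, with $\mu_2(0)=0$. For some $s_2^{max}>0$, it is concave and strictly increasing on $[0,s_2^{max}]$, and decreasing afterwards.

These assumptions are in force throughout. They hold for the Monod and Haldane functions, respectively.

In a *network*, flows and volumes are constant, $\sum_iQ_{ij}=\sum_iQ_{ji}$ for every tank, and every tank can be reached from the exterior along positive flows. A *step-feed cascade* is a network whose tanks form a line. Each tank may receive fresh influent and sends all its outflow to the next one, and the last tank discharges to the exterior.

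In a *time-varying plant*, the flows $Q_{ij}(t)\geq0$ are locally integrable and the volumes $V_j(t)>0$ satisfy $\dot V_j=\sum_i(Q_{ij}-Q_{ji})$. This covers periodic, fed-batch and draw-and-fill operation. For such plants only, we also require the following.

**Assumption 2.3.** One has $\alpha=1$, and initially $s_1+x_1=a$ and $s_2+x_2-x_1=b$ in every tank.

### 2.1 Reduction of the model

Set $x=\alpha x_1$, $y=\alpha x_2$, $z=y-x$ and $\xi=(x,y)$. From now on, subscripts on these variables label tanks.

At a steady state of a network, each of the quantities $c=s_1+x$ and $c=s_2+z$ satisfies $\sum_iQ_{ij}(c_i-c_j)=0$ for all $j\ge1$. Every tank is reachable from the exterior, so the maximum principle gives

$$
s_1=a-x,\qquad s_2=b-z.
$$

Under Assumption 2.3 these identities hold at all times in a time-varying plant, since the deviations from them solve a homogeneous linear system. In both cases, the states belong to

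$$
\Omega:=\{(x,y)\;;\;0\le x\le a,\ 0\le y\le b+x\}.
$$

For $\xi\in\Omega$, we write

$$
u=\mu_1(a-x),\qquad v=\mu_2(b-z),\qquad R(\xi)=(R_1(\xi),R_2(\xi))=(ux,vy).
$$

After renaming $\alpha Q_{ij}$ as $Q_{ij}$, the steady states of (2.1) are exactly the constant solutions, with values in $\Omega$, of

$$
\frac{d}{dt}(V_j\xi_j)=V_jR(\xi_j)+\sum_{i=0}^N(Q_{ij}\xi_i-Q_{ji}\xi_j),\qquad \xi_0=0.\tag{2.2}
$$

Time-varying plants also satisfy (2.2). The *productivity* of a steady state is

$$
J:=\frac1V\sum_{j=1}^NV_jR_2(\xi_j).
$$

We denote by $J_N$ the supremum of $J$ over all steady states, stable or not, of all networks with at most $N$ tanks, and we put $J_\infty=\sup_NJ_N$. These numbers do not depend on $\alpha$.

## 3 Properties of the steady states

### 3.1 A single tank

Let

$$
F(x)=x\mu_1(a-x),\qquad G(z)=z\mu_2(b-z).
$$

The derivative $F'$ is strictly decreasing on $[0,a]$ and vanishes at some $\hat x\in(0,a)$. On $[0,b]$, the derivative $G'$ is positive where $b-z\ge s_2^{max}$ and strictly decreasing elsewhere. It therefore has a unique zero $\hat z\in(0,b)$, and $b-\hat z<s_2^{max}$. Define

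$$
A=F(\hat x),\qquad \hat u=\mu_1(a-\hat x),\qquad B=G(\hat z),\qquad \hat v=\mu_2(b-\hat z).
$$

Then $ux\le A$ and $vz\le B$ on $\Omega$. The numbers $\hat u$ and $\hat v$ are the optimal reduced dilution rates of the two stages, each run alone on the influent. We say that *acidogenesis is the slower stage* if $\hat u\le\hat v$.

Put $m=\mu_1(a)$ and $M=\mu_2(s_2^{max})$. Using the increasing branch of $\mu_2$, define on $[0,m]$ and $[0,M]$, respectively,

$$
X(w)=a-\mu_1^{-1}(w),\qquad Z(w)=b-\mu_2^{-1}(w).
$$

These functions are concave and strictly decreasing, and every state of $\Omega$ satisfies

$$
x=X(u),\qquad z\le Z(v).\tag{3.1}
$$

The functions $f(w)=wX(w)=F(X(w))$ and $g(w)=wZ(w)=G(Z(w))$ are strictly concave. Their maxima are $f(\hat u)=A$ and $g(\hat v)=B$.

In a single tank without acidogens, the best productivity is $B$. The best coexistence state at dilution rate $w$, when there is one, is

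$$
E(w):=(X(w),X(w)+Z(w)),\qquad R(E(w))=wE(w)=(f(w),f(w)+g(w)).
$$

Hence, as in [1],

$$
J_1=\max\Big\{B,\ \max_{0\le w\le\min(m,M)}\big(f(w)+g(w)\big)\Big\}.\tag{3.2}
$$

**Remark 3.1.** If washout is optimal, that is, if $J_1=B$, then $\hat u<m\le\hat v$. Indeed, $\hat v<m$ would give $J_1\ge f(\hat v)+B>B$.

If $J_1>B$, the maximizer $w^*$ in (3.2) is different from $0$ and $m$. It is also different from $M$, where $g'$ tends to $-\infty$. Thus $f'(w^*)+g'(w^*)=0$, and $E(w^*)$ is interior to $\Omega$.

### 3.2 The tank richest in acidogens

The *ratio* of a nonzero state is $\theta=x/y\in[0,\infty]$. Let

$$
\Omega^+:=\{\xi\in\Omega\;;\;u\ge v\ \text{ or }\ y=0\}.
$$

**Lemma 3.1.** *One has $R_2\le J_1$ on $\Omega^+$. If acidogens are present at a steady state of a network, then the state of any tank of largest ratio lies in $\Omega^+$.*

*Proof.* If $y=0$, then $R_2=0$. If $u\ge v$, then (3.1) gives $R_2\le v(X(v)+Z(v))\le J_1$.

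Let tank $j$ have the largest ratio $\theta>0$. If $\theta=\infty$, then $y_j=0$. Otherwise, the numbers $d_i=\theta y_i-x_i$ are nonnegative and $d_j=0$. Equation (2.2) then gives $V_jx_j(u_j-v_j)=\sum_iQ_{ij}d_i\ge0$, with $x_j>0$. $\square$

**Corollary 3.1.** *A steady state with acidogens in at most one tank has productivity at most $J_1$.*

*Proof.* Tanks without acidogens have $R_2=vz\le B$. The remaining tank, if any, has $R_2\le J_1$ by Lemma 3.1. $\square$

The layout suggested in [1] places a purely methanogenic tank upstream of a coexistence tank. For a fixed influent and total volume, it therefore cannot improve on the best single tank at steady state.

**Lemma 3.2.** *Suppose that $\hat u\le\hat v$. Put $\bar w=\min(m,\hat v)$ and $\kappa=g(\bar w)\in(0,B]$.*

*(a) For every $\xi\in\Omega^+$, there is $w\in[\hat u,\bar w]$ such that $R(\xi)\le R(E(w))$ componentwise.*

*(b) For every $\sigma\in[0,1]$, one has $4A\sigma(1-\sigma)+\kappa\sigma\le J_1$.*

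*Proof.* (a) If $y=0$, take $w=\hat u$. Otherwise $v\le u$, and (3.1) gives $R_1=f(u)$ and $R_2\le f(u)+g(v)$. Take $w=\hat u$ if $v\le\hat u$, and $w=\min(v,\hat v)$ if $v>\hat u$. In both cases, $f(u)\le f(w)$ and $g(v)\le g(w)$.

(b) Let $w=\max(\hat u,\sigma\bar w)\le\bar w$. By concavity, $g(w)\ge\kappa w/\bar w\ge\kappa\sigma$. If $w=\hat u$, then $f(w)=A\ge4A\sigma(1-\sigma)$. Otherwise $\hat u<w\le\sigma m$. Since $X$ is concave and $X(m)=0$,

$$
f(w)\ge f(\sigma m)\ge\sigma m\,X(\hat u)\,\frac{m-\sigma m}{m-\hat u}
=\frac{m^2}{\hat u(m-\hat u)}\,A\sigma(1-\sigma)\ge4A\sigma(1-\sigma).
$$

We conclude by (3.2). $\square$

## 4 Optimization over networks

### 4.1 Upper bounds from certificates

Let $S\subset\Omega$ and $\gamma>0$. A *$\gamma$-certificate on $S$* is a bounded family $(\ell_\xi)_{\xi\in S}$ of vectors of $\mathbb R^2$ such that, for all $\xi=(x,y)$ and $\zeta$ in $S$,

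$$
\ell_\xi\cdot\xi\ge\ell_\zeta\cdot\xi,\qquad \ell_\xi\cdot\xi\ge\gamma y,\qquad \ell_\xi\cdot R(\xi)\le1.\tag{4.1}
$$

**Lemma 4.1.** *Given a $\gamma$-certificate on $S$, let $\tau=\sup_{\xi\in S}(\ell_\xi\cdot\xi-\gamma y)$. Every solution of (2.2) with states in $S$ satisfies*

$$
\gamma\int_0^T\sum_jV_jR_2(\xi_j)\,dt\le\int_0^TV\,dt+\tau V(0).
$$

*In particular, a steady state with states in $S$ has productivity at most $1/\gamma$.*

*Proof.* The function $\psi(\xi)=\sup_{\zeta\in S}\ell_\zeta\cdot\xi$ is Lipschitz and positively homogeneous, and $\psi(\xi)=\ell_\xi\cdot\xi$ on $S$. For fixed $t$, the function

$$
s\mapsto\psi(V_j(s)\xi_j(s))-\ell_{\xi_j(t)}\cdot V_j(s)\xi_j(s)
$$

is nonnegative and vanishes at $s=t$. Hence $\frac d{dt}\psi(V_j\xi_j)=\ell_{\xi_j}\cdot\frac d{dt}(V_j\xi_j)$ almost everywhere. By (2.2) and (4.1),

$$
\frac d{dt}\sum_jV_j\psi(\xi_j)\le V+\sum_{j\ge1}\sum_{i\ge0}\big(Q_{ij}\psi(\xi_i)-Q_{ji}\psi(\xi_j)\big)
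=V-\sum_jQ_{j0}\psi(\xi_j)\le V-\gamma\sum_jQ_{j0}y_j.
$$

We also have $\frac d{dt}\sum_jV_jy_j=\sum_jV_jR_2(\xi_j)-\sum_jQ_{j0}y_j$. The nonnegative quantity $\sum_jV_j(\psi(\xi_j)-\gamma y_j)$ thus has derivative at most $V-\gamma\sum_jV_jR_2(\xi_j)$. Integration gives the inequality, and letting $T\to\infty$ gives the last statement. $\square$

**Proposition 4.1.** *There is a $\gamma$-certificate on $\Omega$ in each of the following cases:*

*(a) $\gamma=1/(A+B)$;*

*(b) $\hat v<\hat u$ and $\gamma=3/(4J_1)$.*

*Proof.* It suffices to find a vector $\ell$ such that $\ell\cdot R\le1$ on $\Omega$, and such that $\gamma vy\le1$ whenever $\gamma y>\ell\cdot\xi$. We can then take $\ell_\xi=(0,\gamma)$ where $\gamma y>\ell\cdot\xi$, and $\ell_\xi=\ell$ elsewhere.

(a) Take $\ell=(1/A,0)$. If $\gamma y>x/A$, then $z>\gamma By$, so $\gamma vy\le vz/B\le1$.

(b) By Remark 3.1, $J_1>B$ and $f'(w^*)+g'(w^*)=0$. Since $f'+g'>0$ on $[0,\hat v]$, we have $w^*>\hat v$ and $g'(w^*)<0$. Choose the units of time and concentration so that $w^*=1$ and $X(1)+Z(1)=1$. Then $J_1=1$ and $\gamma=3/4$. Set

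$$
\omega_1=-X'(1)>0,\qquad \omega_2=-Z'(1)>0,\qquad \beta=\tfrac12(Z(1)+\omega_2).
$$

The optimality condition reads $\omega_1+\omega_2=1$. The graphs of $X$ and $Z$ lie below their tangents at $1$. In particular, $2\beta\ge Z(0)>0$, and (3.1) gives

$$
\omega_1u\le2(1-\beta)-x,\qquad \omega_2v\le2\beta-z\qquad\text{on }\Omega.
$$

The inequality $g'(1)<0$ means that $\beta<\omega_2$, or equivalently $\omega_1<1-\beta$. Maximizing a concave quadratic over $\mathbb R^2$, we obtain

$$
\omega_1R_1+\omega_2R_2\le x(2-2\beta-x)+y(2\beta+x-y)\le\tfrac43(1-\beta+\beta^2).
$$

Thus $\ell=\gamma(\omega_1,\omega_2)/(1-\beta+\beta^2)$ satisfies $\ell\cdot R\le1$. If $\gamma y>\ell\cdot\xi$, then $\omega_1z>\beta(1-\beta)y$, so $z>\beta y$. Therefore

$$
\beta vy\le vz\le z(2\beta-z)/\omega_2\le\beta^2/\omega_2\le\beta,
$$

which gives $\gamma vy\le1$. $\square$

### 4.2 Construction of certificates when acidogenesis is slower

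In this subsection, $\hat u\le\hat v$ and $0<\gamma<1/J_1$. The *ray* $\theta\in[0,\infty)$ is the set of states of $\Omega$ with $x=\theta y$. For $\ell=(p,r)$, define the continuous functions

$$
H_\theta(\ell)=\max\{\ell\cdot R(\xi)\;;\;\xi\text{ on the ray }\theta\},\qquad
\Phi(\ell)=\max_{w\in[\hat u,\bar w]}\ell\cdot R(E(w)).
$$

For $\ell\in\mathbb R_+^2$, Lemma 3.2(a) and (3.2) give

$$
\ell\cdot R\le\Phi(\ell)\ \text{ on }\Omega^+,\qquad Ap\le\Phi(\ell)\le Ap+J_1r.\tag{4.2}
$$

Given ratios $0\le\theta_1<\dots<\theta_k<\infty$, we define a sequence $\ell_i=(p_i,r_i)$, which we call a *sweep*. Start from $\ell_0=(0,\gamma)$, for which $\Phi(\ell_0)<1$. If $\ell_{i-1}\in\mathbb R_+^2$ and $\Phi(\ell_{i-1})<1$, move along the line

$$
\ell(t)=\ell_{i-1}+t(1,-\theta_i),\qquad t\ge0.
$$

Let $t_i$ be the first time at which $H_{\theta_i}(\ell(t))\le1$ or $\Phi(\ell(t))\ge1$, and set $\ell_i=\ell(t_i)$. If $\Phi(\ell_i)=1$, the sweep stops and is said to be *blocked*. Step $i$ is *active* if $t_i>0$. A blocking step is necessarily active.

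The time $t_i$ exists. If $\theta_i=0$, then $i=1$ and $H_0(\ell_0)=\gamma B<1$, so $t_i=0$. If $\theta_i>0$, the line reaches the axis $r=0$, where $H_{\theta_i}\le Ap=\Phi$, so one of the two conditions is met by then. Consequently, all the $\ell_i$ belong to

$$
K:=[0,1/A]\times[0,\gamma].
$$

**Lemma 4.2.** *(a) If step $i$ is active, then $\ell_i\cdot R$ has a maximizer $\xi_i$ on the ray $\theta_i$ such that*

$$
\ell_i\cdot R(\xi_i)\ge1,\qquad u_i<v_i,\qquad x_i>0,\qquad y_i>0.
$$

*(b) If the sweep is not blocked, there is a $\gamma$-certificate with values in $K$ on the union of the rays $\theta_1,\dots,\theta_k$ and the set $\{\xi\in\Omega^+;\ x\ge\theta_iy\text{ for all }i\}$.*

*(c) If $\gamma J_N>1$, some sweep with at most $N-1$ ratios is blocked.*

*Proof.* (a) For $t<t_i$, a maximizer of $\ell(t)\cdot R$ on the ray has value greater than $1$, while $\Phi(\ell(t))<1$. By (4.2), it satisfies $u<v$. Let $\xi_i$ be a limit point of such maximizers as $t\uparrow t_i$. It maximizes $\ell_i\cdot R$ on the ray, with value at least $1$, and $u_i\le v_i$. As $\xi_i\ne0$ and $\theta_i>0$, both its coordinates are positive.

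If $u_i=v_i$, then $\xi_i\in\Omega^+$ and $R(\xi_i)$ is orthogonal to $(1,-\theta_i)$. This would give $\Phi(\ell_{i-1})\ge\ell_{i-1}\cdot R(\xi_i)\ge1$, a contradiction.

(b) Assign $\ell_i$ to the nonzero states of the ray $\theta_i$, and $\ell_k$ to the remaining states. We have

$$
(\ell_i-\ell_{i-1})\cdot\xi=t_i(x-\theta_iy).
$$

Since the ratios increase, the vector assigned to $\xi$ maximizes $\ell\cdot\xi$ among $\ell_0,\dots,\ell_k$. This gives the first two conditions in (4.1). The third follows from $H_{\theta_i}(\ell_i)\le1$ on the rays, and from (4.2) on $\Omega^+$.

(c) Take a steady state with at most $N$ tanks and $\gamma J>1$. Since $J>J_1$, acidogens are present. Set aside one tank of largest ratio, whose state lies in $\Omega^+$ by Lemma 3.1. Perform the sweep on the distinct finite ratios of the other tanks. All the states of the network lie in the set described in (b). If the sweep were not blocked, Lemma 4.1 would give $\gamma J\le1$. $\square$

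The next lemma is where the constant $\Gamma_N$ appears.

**Lemma 4.3.** *If $N\ge2$ and $\gamma\,\Gamma_NJ_1<1$, no sweep with at most $N-1$ ratios is blocked.*

*Proof.* Choose the unit of time so that $J_1=1$. Then $0<\kappa\le B\le1$. Put $n=N-1$, $c_N=(1-1/N)^N$ and $h_i=1-r_i$. The hypothesis says that $h_0>c_N$.

We claim that every active step satisfies

$$
h_i\le\theta_i(1+\kappa p_i).\tag{4.3}
$$

This is clear if $\theta_i\ge1$. Otherwise, consider the state $\xi_i$ of Lemma 4.2(a). Since $u_i<v_i$ and $u_i\le m$, (3.1) gives $u_iz_i\le g(u_i)\le\kappa$. Also $v_iz_i\le B\le1$. Multiplying $1\le\ell_i\cdot R(\xi_i)$ by $1-\theta_i=z_i/y_i>0$, we get

$$
1-\theta_i\le p_i\theta_iu_iz_i+r_iv_iz_i\le\kappa p_i\theta_i+r_i,
$$

which is (4.3).

Let $\rho_i=h_{i-1}/h_i\in(0,1]$. Since $h_i-h_{i-1}=\theta_i(p_i-p_{i-1})$, inequality (4.3) gives

$$
\frac{1+\kappa p_{i-1}}{1+\kappa p_i}=1-\kappa\,\frac{p_i-p_{i-1}}{1+\kappa p_i}\ge1-\kappa+\kappa\rho_i.\tag{4.4}
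$$

This also holds at inactive steps, where $\rho_i=1$.

Let $\ell=(p,1-h)$ be the last vector of the sweep. Complete the list of the $\rho_i$ with ones so that it has $n$ terms, and let $\rho$ be their geometric mean. Then $\rho^n=h_0/h$. Multiplying the inequalities (4.4) and using the convexity of $s\mapsto\ln(1-\kappa+\kappa e^s)$, we obtain

$$
1+\kappa p\le(1-\kappa+\kappa\rho)^{-n}.
$$

Write $\rho=1/(1+t/n)$ with $t\ge0$. Subtracting $1$ and multiplying by $\rho^n$ gives

$$
\kappa p\,\frac{h_0}{h}\le\Big(1+\frac{(1-\kappa)t}{n}\Big)^{-n}-\Big(1+\frac tn\Big)^{-n}
=\int_{(1-\kappa)t}^{t}\Big(1+\frac sn\Big)^{-N}ds.
$$

The inequality of arithmetic and geometric means, applied to two copies of $(1+s)/2$ and $N-2$ copies of $1$, shows that

$$
\Big(\frac{1+s}2\Big)^2\le\Big(\frac{n+s}{N}\Big)^N=c_N\Big(1+\frac sn\Big)^N.
$$

With $\sigma=t/(1+t)$, it follows that

$$
p\,\frac{h_0}{h}\le\frac{4c_N}{\kappa}\int_{(1-\kappa)t}^t\frac{ds}{(1+s)^2}
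=c_N\,\frac{4\sigma(1-\sigma)}{1-\kappa\sigma}\le\frac{c_N}{A},
$$

where the last inequality is Lemma 3.2(b). Since $h_0>c_N$, we have $Ap<h$. By (4.2), $\Phi(\ell)\le Ap+1-h<1$. $\square$

### 4.3 Step-feed cascades

We build cascades one tank at a time. Suppose that a flow $Q'>0$ is available at a state $\xi'$ of finite ratio $\theta'$. Let $\xi$ be a state with ratio $\theta\in(0,\theta')$ and with $u<v$. Set

$$
V_\xi=\frac{Q'y'(\theta'-\theta)}{x(v-u)}>0.\tag{4.5}
$$

The vector $Q'\xi'+V_\xi R(\xi)$ has positive coordinates and is orthogonal to $(1,-\theta)$. Hence there is $Q>0$ such that

$$
Q\xi=Q'\xi'+V_\xi R(\xi).\tag{4.6}
$$

If $Q\ge Q'$, this says that $\xi$ is a steady state of a tank of volume $V_\xi$ that receives the flow $Q'$ and a fresh flow $Q-Q'$.

**Proposition 4.2.** *Suppose that $\hat u\le\hat v$ and $0<\gamma<1/J_1$. If a sweep with $k$ ratios is blocked, there is a step-feed cascade with at most $k+1$ tanks that has a steady state of productivity at least $1/\gamma$. Both populations are present in every tank, and this steady state is locally exponentially stable for (2.1).*

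*Proof.* After discarding inactive and unused ratios, we may assume that all $k$ steps are active and that $\Phi(\ell_k)=1$. Let $\xi_1,\dots,\xi_k$ be given by Lemma 4.2(a). Choose $w\in[\hat u,\bar w]$ attaining $\Phi(\ell_k)$, and set $\xi_{k+1}=E(w)$ and $\ell_{k+1}=\ell_k$. Since

$$
\ell_k\cdot R(E(w))=1>\ell_{k-1}\cdot R(E(w)),
$$

the ratio $\theta_{k+1}$ of $E(w)$ is greater than $\theta_k$.

We have $r_k>0$. Indeed, if $r_k=0$, then $p_kA=1$, which forces $w=\hat u$ and $x_k=\hat x=x_{k+1}$. Then $v_k>u_k=\hat u$, so $z_k<Z(\hat u)=z_{k+1}$. This contradicts $\theta_k<\theta_{k+1}$. Hence all the $r_i$ are positive.

*Step 1: location of the states.* We prove that, for $1\le i\le k+1$,

$$
x_i\le\hat x,\qquad z_i\ge\hat z,\qquad p_i\theta_iF'(x_i)+r_iG'(z_i)\le0,\tag{4.7}
$$

with equality in the last relation when $i\le k$.

For $i=k+1$, the first two inequalities follow from $\hat u\le w\le\hat v$. Drop the index, and evaluate $\mu_1'$ and $\mu_2'$ at the substrate concentrations of $E(w)$. From $F'(x)\ge0\ge G'(z)$ we get $x\mu_1'\le w\le z\mu_2'\le y\mu_2'$, so $\theta\mu_1'\le\mu_2'$.

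Next, $f'(w)\le0\le g'(w)$ and $-pf'(w)\le rg'(w)$. The latter inequality is clear if $w=\hat u$. If $w>\hat u$, it follows from $(p+r)f'(w)+rg'(w)\ge0$, which holds because $w$ is a maximizer. Since $F'(x)=-\mu_1'f'(w)$ and $G'(z)=-\mu_2'g'(w)$, we conclude that

$$
p\theta F'(x)+rG'(z)\le rg'(w)(\theta\mu_1'-\mu_2')\le0.
$$

For $i\le k$, we have $\theta_i<\theta_{k+1}\le\hat x/(\hat x+\hat z)$. Along the ray $\theta_i$, the derivative of $\ell_i\cdot R$ with respect to $y$ is $p_i\theta_iF'(x)+r_iG'(z)$. On this ray, $x>\hat x$ implies $z>\hat z$, which makes the derivative negative. Thus $x_i\le\hat x<a$. Also $z_i<b$, because $v_i>0$. The maximizer $\xi_i$ is therefore not an endpoint of the ray, and the derivative vanishes there. It follows that $G'(z_i)\le0$, so $z_i\ge\hat z$. This proves (4.7).

*Step 2: the cascade.* The liquid will flow from tank $k+1$ down to tank $1$. Take $V_{k+1}=1$ and $Q_{k+1}=w$, and put $Q_{k+2}\xi_{k+2}=0$. By (4.5) and (4.6), we obtain positive numbers $V_i$ and $Q_i$ such that

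$$
Q_i\xi_i=Q_{i+1}\xi_{i+1}+V_iR(\xi_i),\qquad 1\le i\le k+1.\tag{4.8}
$$

We must check that $Q_i\ge Q_{i+1}$ for $i\le k$. At $\xi_i$, both $R_1$ and $R_2-R_1=v_iz_i+(v_i-u_i)x_i$ are nonnegative. Hence $Q_ix_i\ge Q_{i+1}x_{i+1}$ and $Q_iz_i\ge Q_{i+1}z_{i+1}$.

If $Q_i<Q_{i+1}$, then $x_i>x_{i+1}$ and $z_i>z_{i+1}$. By (4.7), this gives $0\le F'(x_i)\le F'(x_{i+1})$ and $G'(z_i)<G'(z_{i+1})$. Since $p_i\theta_i/r_i$ is nondecreasing in $i$, we obtain the contradiction

$$
0=\frac{p_i\theta_i}{r_i}F'(x_i)+G'(z_i)<\frac{p_{i+1}\theta_{i+1}}{r_{i+1}}F'(x_{i+1})+G'(z_{i+1})\le0.
$$

*Step 3: productivity.* For $1\le i\le k+1$, we have $\ell_i\cdot R(\xi_i)\ge1$ and $\ell_i\cdot\xi_i=\ell_{i-1}\cdot\xi_i$. Equation (4.8) thus gives

$$
V_i\le Q_i\,\ell_{i-1}\cdot\xi_i-Q_{i+1}\,\ell_i\cdot\xi_{i+1}.
$$

Summing over $i$ yields $V\le\gamma Q_1y_1=\gamma\sum_iV_iR_2(\xi_i)$.

*Step 4: stability.* For a cascade, the Jacobian of (2.1) is block triangular. Each tank and each stage contributes a block

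$$
\begin{pmatrix}\mu-\alpha D&\mu'\chi\\-\mu&-D-\mu'\chi\end{pmatrix},
$$

where $D$ is the dilution rate of the tank and $\chi>0$ is the biomass concentration. The steady state equation gives $\mu\le\alpha D$. By (4.7), $v_i\ge u_i\ge\hat u>0$ and $b-z_i<s_2^{max}$, so $\mu$ and $\mu'$ are positive. Each block therefore has negative trace and positive determinant. $\square$

We also need an explicit family of cascades.

**Proposition 4.3.** *Suppose that $m\le\hat v$, and put $Y=A+g(\hat u)$. For all $N\ge2$ and $\rho\in(0,1)$,*

$$
\frac B{J_N}\le1-\rho^{N-1}\,\frac{Y-B+(N-1)(1-\rho)A}{Y}.\tag{4.9}
$$

*Proof.* This time, number the tanks in the direction of the flow, and write $Y_j=Q_jy_j$. Take $\xi_1=E(\hat u)$, $V_1=1$ and $Q_1=\hat u$. Then $Q_1x_1=A$, $Y_1=Y$ and $z_1\ge\hat z$.

For $j\ge2$, take $z_j=\hat z$ and $0<x_j<\hat zx_{j-1}/z_{j-1}$. Then $\theta_j<\theta_{j-1}$ and $u_j<m\le\hat v=v_j$, so (4.5) and (4.6) apply. Since $Q_jx_j\ge Q_{j-1}x_{j-1}$ and $x_j<x_{j-1}$, we have $Q_j\ge Q_{j-1}$ and $Q_jx_j\ge A$.

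As $x_j$ decreases across its interval, the quantity $Y_j-Y_{j-1}=V_j\hat vy_j$ varies continuously from $0$ to $+\infty$. Choose $x_j$ so that $Y_{j-1}=\rho Y_j$. Then

$$
BV_j=(1-\theta_j)(Y_j-Y_{j-1})=Y_j-Y_{j-1}-(1-\rho)Q_jx_j\le Y_j-Y_{j-1}-(1-\rho)A.
$$

Summing gives $BV\le B+Y_N-Y-(N-1)(1-\rho)A$. The productivity is $Y_N/V$ and $Y_N=Y\rho^{1-N}$, so (4.9) follows. $\square$

### 4.4 Main results

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for all $a,b>0$, $\alpha\in(0,1]$ and $N\ge1$,*

$$
J_N\le\frac{J_1}{1-(1-1/N)^N},\qquad J_\infty\le\frac e{e-1}\,J_1.
$$

*None of these constants can be lowered, even when $\mu_1$ is a Monod function and $\mu_2$ is a Haldane function.*

*Proof.* The case $N=1$ is trivial, so let $N\ge2$. If $\hat v<\hat u$, Proposition 4.1(b) and Lemma 4.1 give $J_N\le\frac43J_1\le\Gamma_NJ_1$. If $\hat u\le\hat v$, Lemmas 4.3 and 4.2(c) give $\gamma J_N\le1$ for every positive $\gamma<1/(\Gamma_NJ_1)$. This proves the upper bounds.

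For sharpness, fix $a$, $b$, a Haldane function $\mu_2$ and a Monod function $\mu_1$, with $\mu_1$ scaled so that $A=B$. For $\varepsilon>0$, replace $a$ by $a/\varepsilon$ and $\mu_1$ by the Monod function $s\mapsto\varepsilon\mu_1(\varepsilon s)$. This leaves $A$, $B$ and $\hat v$ unchanged and replaces $m$ by $\varepsilon m$. Proposition 4.3 therefore applies for small $\varepsilon$.

Since $g(w)\le bw$, both $Y$ and $J_1$ lie in $[B,B+\varepsilon mb]$. Taking $\rho=1-1/N$ in (4.9), we obtain

$$
\limsup_{\varepsilon\to0}\frac{J_1}{J_N}\le1-\Big(1-\frac1N\Big)^N.
$$

Sharpness for $J_\infty$ follows by letting $N\to\infty$. $\square$

**Theorem 4.2.** *Suppose that $\hat u\le\hat v$, which holds whenever washout is optimal in a single tank. Then $J_N$ is the supremum of the productivities of step-feed cascades with at most $N$ tanks. More precisely, for every $J\in(J_1,J_N)$, such a cascade has a locally exponentially stable steady state of productivity at least $J$, with both populations in every tank.*

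*Proof.* Apply Lemma 4.2(c) and Proposition 4.2 with $\gamma=1/J$. If $J_N=J_1$, a single tank attains the supremum. $\square$

**Theorem 4.3.** *One has $J_\infty=J_1$ if and only if $\hat u=\hat v$. Moreover:*

*(a) if washout is optimal in a single tank ($J_1=B$), then for every $N\ge B/A$ it is strictly beaten by a cascade of $N$ tanks that all contain acidogens;*

*(b) if $J_1>B$ and $\hat u\ne\hat v$, then $J_2>J_1$.*

*Proof.* If $\hat u=\hat v$, then $J_1=A+B$, and Proposition 4.1(a) gives $J_\infty=J_1$. The converse follows from (a) and (b).

(a) By Remark 3.1, $m\le\hat v$. Since $A<Y\le J_1=B$, we have $N\ge2$. Also $Y-B+(N-1)A\ge g(\hat u)>0$. For small $\rho$, the cascade of Proposition 4.3 therefore has productivity greater than $B$.

(b) Let $\xi^*=E(w^*)$ be as in Remark 3.1. We have $g'(w^*)\ne0$, since otherwise $\hat u=w^*=\hat v$. Hence $G'(z^*)\ne0$, and

$$
\frac d{d\lambda}R_2(\lambda\xi^*)\Big|_{\lambda=1}=y^*G'(z^*)\ne0.
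$$

Let a first tank at $\xi^*$ deliver a flow $\lambda\in(0,1]$. Feed a second tank of small volume $\delta$ with this flow and a fresh flow $1-\lambda$. By the implicit function theorem, its steady state equation $\xi=\lambda\xi^*+\delta R(\xi)$ has a solution

$$
\xi=\lambda\xi^*+\delta R(\lambda\xi^*)+o(\delta).
$$

If $G'(z^*)<0$, choose $\lambda<1$ so that $R_2(\lambda\xi^*)>J_1$. If $G'(z^*)>0$, choose $\lambda=1$, so that $\xi=(1+\delta w^*)\xi^*+o(\delta)$. In both cases, $R_2(\xi)>J_1$ for small $\delta>0$. The productivity is a weighted mean of $J_1$ and $R_2(\xi)$, so it exceeds $J_1$. $\square$

**Theorem 4.4.** *Let $\bar J=J_\infty$ if $\hat u\le\hat v$, and $\bar J=\frac43J_1$ otherwise. There is a constant $\tau$, depending only on $\mu_1,\mu_2,a,b$, such that every time-varying plant satisfying Assumption 2.3 obeys*

$$
\int_0^T\sum_jV_jR_2(\xi_j)\,dt\le\bar J\Big(\int_0^TV\,dt+\tau V(0)\Big)\qquad\text{for all }T\ge0.
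$$

*In both cases, $\bar J\le\frac e{e-1}J_1$.*

*Proof.* If $\hat v<\hat u$, apply Proposition 4.1(b) and Lemma 4.1.

Suppose that $\hat u\le\hat v$, and let $0<\gamma<1/J_\infty$. By Proposition 4.2, no sweep is blocked. States with $y=0$ belong to $\Omega^+$, so Lemma 4.2(b) provides a $\gamma$-certificate with values in $K$ on every finite subset of $\Omega$.

Each condition in (4.1) defines a closed subset of the compact product space $K^\Omega$, and these subsets have the finite intersection property. Hence there is a $\gamma$-certificate on $\Omega$ with values in $K$. It satisfies $\ell_\xi\cdot\xi-\gamma y\le a/A$. Apply Lemma 4.1 and let $\gamma\uparrow1/J_\infty$ to obtain the inequality with $\tau=a/A$. The bound on $\bar J$ follows from Theorem 4.1. $\square$

Thus, under Assumption 2.3 and when acidogenesis is the slower stage, steady step-feed cascades come arbitrarily close to the best long-run productivity of any time-varying plant.

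## 5 Numerical examples

We use the original units and the parameters of [2], as reported in [1]:

$$
\tilde\mu_1(S)=\frac{\bar\mu_1S}{7.1+S},\qquad
\tilde\mu_2(S)=\frac{0.74\,S}{9.28+S+S^2/256},\qquad
\frac{k_2}{k_1}=\frac{116.5}{42.14}\ \text{mmol/g},
$$

with $\bar\mu_1=1.2\ \mathrm{d}^{-1}$. Productivities are expressed in mmol of fatty acids per litre and per day. In these units,

$$
A=\frac{k_2}{k_1}\,\bar\mu_1\Big(\sqrt{7.1+S_{in}^1}-\sqrt{7.1}\Big)^2.
$$

Table 1 lists the four influents for which washout was found to be optimal in [1]. By Theorem 4.3(a), some cascade does strictly better in each case. By Proposition 4.1(a), however, no network gains more than the fraction $A/B$, so the single tank is nearly optimal for these influents.

| $S_{in}^1$ [g/l] | $S_{in}^2$ [mmol/l] | $A$ | $B=J_1$ | Gain of any network |
|---|---|---|---|---|
| 2 | 150 | 0.41 | 62.99 | at most 0.7% |
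| 3 | 160 | 0.87 | 68.01 | at most 1.3% |
| 3 | 75 | 0.87 | 26.62 | at most 3.3% |
| 4 | 130 | 1.48 | 53.02 | at most 2.8% |

Table 1: Upper bounds on the gain for the influents of [1].

The gain is much larger for a concentrated substrate that is degraded slowly. As an illustration, not fitted to data, take $\bar\mu_1=0.1\ \mathrm d^{-1}$, $S_{in}^1=120$ g/l and $S_{in}^2=75$ mmol/l. Then

$$
m\approx0.094,\qquad \hat v\approx0.46,\qquad A\approx20.49,\qquad Y\approx26.14,\qquad B\approx26.62.
$$

The best coexistence state has productivity about $26.2$, so washout is still optimal in one tank. Formula (4.9) with $\rho=1-1/N$ shows that two tanks gain at least 22% and that five tanks gain at least 33%.

## 6 Conclusions

For the two-stage model, the single-tank optimum of [1] controls the performance of every network. At steady state, one well-operated tank delivers at least the fraction $1-(1-1/N)^N$ of what any $N$ tanks of the same total volume can deliver, and hence at least 63% in all cases. These guarantees are exact.

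The results also clarify the role of washout. In one tank, both populations are subject to the same dilution rate, and it may be best to lose the acidogens. In a cascade, a slow upstream tank can keep them. The methanogens grown there on the acidogens' products then seed the faster tanks downstream, as in the cascades of Proposition 4.3.

Two questions remain open. When $\hat v<\hat u$, we have bounded the gain by the factor $4/3$ but have not identified an optimal network. Our bound for time-varying plants does not cover $\alpha<1$. Mortality and tank-dependent retention would also require a different argument, because they destroy the mass balances of Section 2.1.
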